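\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\mB}{\bm B}
\newcommand{\vo}{\bm\omega}
\newcommand{\va}{\bm\alpha}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fl}{fl}

\title{On the Limits of Nesterov-Type Acceleration with Fixed or Periodic Coefficients for Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary linear solver can be accelerated by combining past iterates with coefficients that are fixed, as in Nesterov's scheme, or that repeat with period $p$. We compare the infimal asymptotic convergence factor of such schemes, over all finite memory lengths, with that of optimal polynomial (Krylov) acceleration. The eigenvalues of the iteration matrix are assumed to lie in a compact set $K\subset\C$ of positive capacity, whose complement is connected and contains $1$. We prove that the two factors coincide if and only if the equilibrium measure of every component of $K$ is a positive multiple of $1/p$. For a finite union of nondegenerate continua, the gap is determined up to constants for every $p$, and to leading order as $p\to\infty$, uniformly as $K$ is translated toward $1$. For a connected bulk together with a connected cluster at distance and of size $\eps\to0$ near $1$, we find a sharp threshold at a period proportional to $\log(1/\eps)$. Below it, order $\log^2(1/\eps)$ iterations per digit are necessary and sufficient, with an explicit constant. At a noninteger multiple $\tau>1$ of it, the best attainable fraction of the Krylov speed tends to $\lfloor\tau\rfloor/\tau$.
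\end{abstract}

\section{Introduction}
Large sparse linear systems $\bm A\vx=\bm f$ are commonly solved by a stationary iteration $\vx_{k+1}=\mB\vx_k+\text{Constant}$, such as a multigrid cycle. Hong and Yavneh \cite{HY} accelerate this iteration by Nesterov's scheme, in which $\mB$ is applied to $\vx_k+c(\vx_k-\vx_{k-1})$ with a fixed $c$. They find the best $c$ for a real spectrum, and show that it tolerates a disk of complex eigenvalues. Their scheme needs no inner products, but it takes more iterations than a Krylov method. They suggest that the multi-step schemes of De Sterck and He \cite{DH} may narrow this gap, and they leave general complex spectra and optimal multi-step coefficients as open problems.

In this paper we ask when the gap can be closed, and how large it is otherwise. We allow any finite memory $m$ and any period $p$:
\begin{equation}\label{eq:scheme}
\vx_{k+1}=\mB\vy_k+\text{Constant},\qquad
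\vy_k=\sum_{j=1}^m\bigl(c_{k,j}\,\vx_{k+1-j}+\tilde c_{k,j}\,\vy_{k-j}\bigr).
\end{equation}
The coefficients are complex scalars, $p$-periodic in $k$, with $\sum_j(c_{k,j}+\tilde c_{k,j})=1$. For $p=1$ this includes Nesterov's scheme, the heavy-ball method, and the stationary Anderson and nonlinear GMRES methods of \cite{DH}. For $p>1$ it also includes cyclic step sizes and restarted polynomial methods.

Throughout, the eigenvalues of $\mB$ lie in a nonempty compact set $K$ whose complement $\Omega=(\C\cup\{\infty\})\setminus K$ is connected and contains $1$. Let $r_p$ be the infimum, over all schemes \eqref{eq:scheme} of period $p$, of the worst asymptotic convergence factor (ACF) per application of $\mB$. Except in Lemmas \ref{lem:poly} and \ref{lem:construct} and Theorem \ref{thm:fixed}, we assume that $K$ has positive logarithmic capacity. Let $g(\cdot,\cdot)$ be the Green function of $\Omega$, and put $g(b)=g(b,\infty)$, extended by zero on $K$. The optimal ACF of unrestricted polynomial acceleration is $r_\infty=e^{-g(1)}$ \cite{ENV,DTT}. We call
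\[
E_p=\frac{\log r_p}{\log r_\infty}\in[0,1]
\]
the \emph{efficiency} of period $p$. It is the best attainable fraction of the Krylov speed.

Several sufficient conditions for $E_p=1$ are known. For connected $K$, the exterior Riemann map generates an optimal stationary method \cite{NV,ENV,Gut}. Hybrid methods extend this to certain disconnected sets by a polynomial change of variable \cite{ELV}. Goujaud et al.\ \cite{GSDTP} optimize the heavy-ball method with cyclic step sizes on unions of intervals. They reach $r_\infty$ on suitable polynomial preimages of an interval, for example with $p=2$ on two intervals of equal length. Spectral gaps are also exploited by the multiscale step sizes of Kelner et al.\ \cite{KMS}, and higher-order fixed extrapolation can beat square-root acceleration on special spectra \cite{AGQS}. For schemes that restart after each period, the optimal factor is the norm of a residual polynomial, whose asymptotics are described by Widom's theory \cite{Wid,CSZ}.

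Our main contribution is a set of sharp lower bounds that hold for \emph{all} periodic schemes \eqref{eq:scheme}, however much memory they carry from one period to the next, together with matching constructions. The key observation is that a scheme running at more than half the Krylov speed has a single dominant characteristic root. The winding numbers of this root around the components of $K$ are integers. Optimality would require them to equal $p$ times the equilibrium measures of these components.

Section \ref{sec:opt} determines $r_1$ and characterizes the sets with $r_p=r_\infty$. Section \ref{sec:gap} finds the size of the gap, first for finite unions of continua and then for a shrinking cluster of slow eigenvalues. Section \ref{sec:ex} gives examples, and Section \ref{sec:end} concludes. The proofs are in the appendices, where standard potential theory \cite{Ran} is used freely.

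\section{Optimal Acceleration}\label{sec:opt}
For an eigenvalue $b$ of $\mB$, the error in $\vy_k$ obeys
\begin{equation}\label{eq:error}
e_k=\sum_{j=1}^m(c_{k,j}b+\tilde c_{k,j})\,e_{k-j}.
\end{equation}
Let $\bm\Gamma(b)$ be the $m\times m$ matrix that advances this recurrence by one period. Triangularizing $\mB$ shows that the worst ACF is $\max_{b\in K}\rho(\bm\Gamma(b))^{1/p}$, whether or not $\mB$ is normal. Clearly $r_p\le r_1\le1$.

Call a polynomial $\Delta(\zeta,b)$ \emph{admissible} if it has degree at most $p$ in $b$, $\Delta(0,b)\equiv1$, and $\Delta(1,1)=0$. Write
\[
\Delta(\zeta,b)=\prod_i\bigl(1-\lambda_i(b)\zeta\bigr),\qquad
\ell(\Delta)=\max_{b\in K}\max_i|\lambda_i(b)|.
\]

\begin{lemma}\label{lem:poly}
We have $r_p^{\,p}=\inf\ell(\Delta)$, taken over admissible $\Delta$. Every admissible $\Delta$ is realized by a scheme in which $\vy_k=\vx_k$ unless $p$ divides $k$.
\end{lemma}
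\begin{proof}See Appendix \ref{app:poly}.\end{proof}

Thus one extrapolation per period is enough. All our upper bounds come from the next lemma, in which $\D$ is the open unit disk and $\beta$ is any point of $K$.

\begin{lemma}\label{lem:construct}
Let $F(\zeta,b)/(b-\beta)^p$ be holomorphic on $\D\times\Omega$, with $F(0,b)\equiv1$. Suppose that for each $t<1$ there is a neighborhood $U$ of $K$ such that $F\ne0$ for $|\zeta|\le t$ and $b\in U\setminus K$. If $F(\zeta_0,1)=0$, then $r_p^{\,p}\le|\zeta_0|$.

In particular, $r_p^{\,p}\le1/|H(1)|$ whenever $H$ is holomorphic on $\Omega$ apart from a pole of order at most $p$ at $\infty$, and $\limsup_{b\to K}|H(b)|\le1$.
\end{lemma}
\begin{proof}See Appendix \ref{app:poly}.\end{proof}

For fixed coefficients, the Schwarz lemma now gives the answer. This use of the hyperbolic metric is familiar from robust control \cite{KT}, as is the lifting of a periodic system behind Lemma \ref{lem:poly} \cite{KPT}.

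\begin{theorem}\label{thm:fixed}
Let $K$ have at least three points, and let $f:\D\to\Omega$ be a universal covering map with $f(0)=\infty$. Then
\[
r_1=\min\{|\zeta|:f(\zeta)=1\}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:poly}.\end{proof}

For $p>1$, the equation $\Delta(\zeta,b)=0$ defines $b$ as a multivalued function of $\zeta$, and this argument no longer applies. We use two lemmas in its place. The \emph{flux} of a function $h$ through a cycle means $\frac1{2\pi}\int\partial_nh\,ds$.

\begin{lemma}\label{lem:flux}
Let $\Delta$ be admissible and $\ell>\ell(\Delta)$. Put
\begin{equation}\label{eq:uv}
v(b)=\max_i\log^+\frac{|\lambda_i(b)|}{\ell},\qquad u=pg-v.
\end{equation}
Then $v$ is continuous and subharmonic on $\C$ and vanishes near $K$. The function $u$ is nonnegative and superharmonic on $\Omega$, and $u(1)\le pg(1)+\log\ell$. On the open set $\{b\in\Omega\cap\C:u<pg/2\}$, the function $v$ is harmonic and has integer flux through every cycle.
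\end{lemma}

\begin{lemma}\label{lem:lines}
Let $D$ be a domain with a Green function, and let $Z\subset D\cap\C$ be compact. There is a constant $C=C(D,Z)$ with the following property. For every nonnegative superharmonic $u$ on $D$ and every $a>0$, the projections of $\{x\in Z:u(x)\ge a\}$ on the coordinate axes have outer length at most $(C/a)\inf_Zu$.
\end{lemma}
\begin{proof}See Appendix \ref{app:flux} for both lemmas.\end{proof}

Let $\nu_K$ denote the equilibrium measure of $K$, that is, its harmonic measure at $\infty$.

\begin{theorem}\label{thm:iff}
Let $K$ have positive capacity. Then $r_p=r_\infty$ if and only if $p\,\nu_K(K')$ is a positive integer for every connected component $K'$ of $K$.
\end{theorem}
\begin{proof}See Appendix \ref{app:iff}.\end{proof}

No regularity of $K$ is assumed. In particular, fixed coefficients can close the gap exactly when $K$ is connected. No period closes it if $K$ has an isolated point or a component of irrational equilibrium measure.

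\section{Disconnected Spectra}\label{sec:gap}
Let $K=K_0\cup\dots\cup K_n$, $n\ge1$, where the $K_j$ are disjoint continua, each with more than one point. Let $\omega_j(x)$ be the harmonic measure of $K_j$ at $x\in\Omega$, and let $\vo=(\omega_1,\dots,\omega_n)$. For $h$ harmonic on $\Omega$, let $\fl(h)\in\mathbb R^n$ list its fluxes out of $K_1,\dots,K_n$. The corresponding vector for $g(\cdot,x)$ is $\vo(x)$. Define
\begin{equation}\label{eq:W}
W(z,\va)=\inf\Bigl\{h(z)+\sum_ig(z,x_i):\ \fl(h)+\sum_i\vo(x_i)\equiv\va\pmod{\mathbb Z^n}\Bigr\},
\end{equation}
where $h\ge0$ is harmonic on $\Omega$ and $(x_i)$ is a finite, possibly empty, list of points of $\Omega$. This is a logarithmic form of Widom's extremal problem \cite{Wid}. It involves neither a scheme nor a period.

To include ill-conditioned problems, we let the spectrum approach $1$. For $z\in\Omega\cap\C$, write $r_p(z)$ and $E_p(z)$ for the quantities belonging to the translate $K+1-z$, whose Krylov factor is $e^{-g(z)}$. Put $\delta(z)=\min\{1,g(z)\}$, and let $\|\va\|$ be the distance from $\va$ to $\mathbb Z^n$.

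\begin{theorem}\label{thm:widom}
For $K$ as above there are constants $c,C>0$ and numbers $\eta_p\to0$, depending only on $K$, such that for all $p\ge1$ and all $z\in\Omega\cap\C$ the loss per period,
$\Lambda_p(z)=p\bigl(g(z)+\log r_p(z)\bigr)$, satisfies
\begin{gather}
(1-\eta_p)\,W\bigl(z,p\vo(\infty)\bigr)\le\Lambda_p(z)\le W\bigl(z,p\vo(\infty)\bigr),\label{eq:sharp}\\
c\,\delta(z)\,\|p\vo(\infty)\|\le\Lambda_p(z)\le C\,\delta(z)\,\|p\vo(\infty)\|.\label{eq:order}
\end{gather}
\end{theorem}
\begin{proof}See Appendix \ref{app:widom}.\end{proof}

For $g(z)\le1$, the lost fraction $1-E_p(z)$ of the Krylov speed is therefore of order $\|p\vo(\infty)\|/p$. Hence the period needed for a prescribed efficiency below $1$ stays bounded as $z$ approaches $K$. Choosing a good period is a problem of simultaneous Diophantine approximation.

\begin{remark}
If $K$ is symmetric about the real axis and contains a real point $\beta$, Theorems \ref{thm:iff} and \ref{thm:widom} also hold with real coefficients. Indeed, normalize $H(1)>0$ in Lemma \ref{lem:construct} and replace $H(b)$ by $\frac12\bigl(H(b)+\overline{H(\bar b)}\bigr)$. The resulting scheme is real.
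\end{remark}

\subsection{A cluster of slow eigenvalues}
The constants in Theorem \ref{thm:widom} depend on the shape of $K$. Much more is lost when a component has equilibrium measure below $1/p$, as the following explicit bound shows.

\begin{lemma}\label{lem:tan}
Let $\omega:\Omega\to(0,1)$ be harmonic, with $p\,\omega(\infty)<1$. Then
\[
\frac{1-r_p^{\,p}}{1+r_p^{\,p}}\le
\frac{\tan\bigl(\frac\pi2\,p\,\omega(\infty)\bigr)}{\tan\bigl(\frac\pi2\,\omega(1)\bigr)}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:cluster}.\end{proof}

Consider a solver that is fast on most error components and slow on a cluster:
\begin{equation}\label{eq:Keps}
K=K_0\cup(1-\eps K_1),\qquad M=\log(1/\eps).
\end{equation}
Here $K_0$ and $K_1$ are fixed continua, each with more than one point and with connected complement, $1\notin K_0$, and $0\notin K_1$. Let $g_0,g_1$ be the Green functions of their complements with pole at $\infty$, and put $\gamma_0=g_0(1)$ and $\gamma_1=g_1(0)$.

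\begin{theorem}\label{thm:cluster}
For the sets \eqref{eq:Keps}, $-\log r_\infty\sim\gamma_0\gamma_1/M$ as $\eps\to0$. Let $p=p(\eps)$ satisfy $p\gamma_0/M\to\tau<\infty$.
\begin{enumerate}
\item[(a)] If $0\le\tau<1$, then
\[
E_p\sim\frac{\pi\tan(\pi\tau/2)}{\tau}\cdot\frac1M,
\]
where the first factor is read as $\pi^2/2$ for $\tau=0$.
\item[(b)] If $\tau>1$ is not an integer, then $E_p\to\lfloor\tau\rfloor/\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:cluster}.\end{proof}

The number of iterations per digit thus drops from order $M^2$ to order $M$ when the period crosses $M/\gamma_0$. Periods $p=o(M)$ gain nothing, to leading order, over fixed coefficients.

\section{Examples}\label{sec:ex}
We begin with the case $b_1=-0.3$, $b_N=0.9$ of \cite{HY}. Nesterov's scheme has ACF $1-\sqrt{0.1}\approx0.684$ on
\[
K=\{|b|\le0.3\}\cup[0.3,0.9].
\]
The map $b+0.09/b$ sends $\Omega$ to the complement of $[-0.6,1]$, and $1$ to $1.09$. Since $K$ is connected, $r_1=r_\infty=5/8$.

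Now keep only the disk and the eigenvalue $0.9$. Nesterov's ACF is unchanged, while $r_\infty=0.3$. The domain $\Omega$ is conformally a disk punctured at the origin, in which $\infty$ and $1$ correspond to $1/3$ and $1/27$. Its covering by a half-plane gives, by Theorem \ref{thm:fixed},
\[
r_1=\frac{\log27-\log3}{\log27+\log3}=\frac12.
\]
By Theorem \ref{thm:iff}, $r_p>0.3$ for every $p$.

Finally, let $\mB=\bm I-\bm A$, where $\bm A$ has spectrum in $[\eps,2\eps]\cup[\frac12,1]$. Then $\gamma_0=\gamma_1=\gamma:=\log(3+2\sqrt2)$. As $\eps\to0$, the asymptotic numbers of iterations that reduce the error by a factor $e$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Nesterov's scheme \cite{HY} & $\eps^{-1/2}$\\
Optimal fixed coefficients & $2M^2/(\pi\gamma)^2$\\
Optimal period $p\sim\tau M/\gamma$, noninteger $\tau>1$ & $(\tau/\lfloor\tau\rfloor)\,M/\gamma^2$\\
Optimal polynomial acceleration & $M/\gamma^2$\\
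\hline
\end{tabular}
\end{center}

\section{Discussion and Conclusion}\label{sec:end}
For spectral sets of positive capacity, we have characterized when schemes with fixed or periodic coefficients can approach the Krylov rate. We have also found the size of the gap for finite unions of continua and for a shrinking cluster. The obstruction is the integrality of a winding number, so additional memory cannot remove it.

The results concern infima of asymptotic factors in exact arithmetic. We have not bounded the memory needed to approach $r_p$, the transient growth of the error, or the effect of rounding. For a fixed $p>1$ and a general set we give no closed form for $r_p$, and Theorem \ref{thm:cluster} does not describe the transitions at positive integer $\tau$. These questions are left for future work.

\appendix
\section{Proofs of Lemmas \ref{lem:poly} and \ref{lem:construct} and Theorem \ref{thm:fixed}}\label{app:poly}
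\paragraph{Lemma \ref{lem:poly}.}
A number $1/\zeta$ is an eigenvalue of $\bm\Gamma(b)$ if and only if \eqref{eq:error} has a nonzero two-sided solution with $e_{k-p}=\zeta e_k$. Substituting this relation in \eqref{eq:error} for $k=0,\dots,p-1$ gives a $p\times p$ homogeneous system for $e_0,\dots,e_{p-1}$. Its matrix is affine in $b$, polynomial in $\zeta$, and unit lower triangular at $\zeta=0$. At $\zeta=b=1$ it annihilates the constant vector. Its determinant $\Delta$ is therefore admissible, and $\ell(\Delta)=\max_K\rho(\bm\Gamma)$.

Conversely, let $\Delta=1-\sum_{j\ge1}\sum_{i=0}^pa_{j,i}\zeta^jb^i$ be admissible, so that $\sum a_{j,i}=1$. Set $\vy_k=\vx_k$ if $p\nmid k$, and otherwise
\[
\vy_k=\sum_{j\ge1}\Bigl(a_{j,0}\,\vy_{k-jp}+\sum_{i=1}^pa_{j,i}\,\vx_{k-jp+i}\Bigr).
\]
For $p\mid k$ this gives $e_k=\sum_{j,i}a_{j,i}b^ie_{k-jp}$, whose characteristic equation is $\Delta=0$. \qed

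\paragraph{Lemma \ref{lem:construct}.}
In the coordinate $s=1/(b-\beta)$, the function $s^pF$ is holomorphic on $\Omega$ and equals $s^p$ at $\zeta=0$. For $|\zeta|\le t<1$ its zeros stay in a compact subset of $\Omega$. By the argument principle it has exactly $p$ zeros $s_i(\zeta)$, and their power sums are holomorphic in $\zeta$. Hence
\[
P(\zeta,b)=\prod_{i=1}^p\bigl(1-(b-\beta)s_i(\zeta)\bigr)
\]
is holomorphic in $\zeta\in\D$. It has no zero in $\D\times K$, and it satisfies $P(0,b)\equiv1$ and $P(\zeta_0,1)=0$.

Fix $t\in(|\zeta_0|,1)$, and let $P_N$ be the Taylor polynomial of $P$ of degree $N$ in $\zeta$. For large $N$, the polynomial $\tilde P=P_N-\zeta P_N(\zeta_0,1)/\zeta_0$ has no zero with $|\zeta|\le t$ and $b\in K$. Then $\Delta(\zeta,b)=\tilde P(\zeta_0\zeta,b)$ is admissible and $\ell(\Delta)\le|\zeta_0|/t$. Let $t\to1$.

The last assertion is trivial if $|H(1)|\le1$. Otherwise take $F=1-\zeta H$. \qed

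\paragraph{Theorem \ref{thm:fixed}.}
For the upper bound, apply Lemma \ref{lem:construct} to $F=1-(b-\beta)/(f(\zeta)-\beta)$. For the lower bound, let $\Delta=a_0(\zeta)-b\,a_1(\zeta)$ be admissible, with $\ell(\Delta)<\ell<1$. Then $a_0,a_1$ have no common zero in $|\zeta|<1/\ell$, and $\phi(\zeta)=(a_0/a_1)(\zeta/\ell)$ maps $\D$ into $\Omega$, with $\phi(0)=\infty$ and $\phi(\ell)=1$. Write $\phi=f\circ\psi$, where $\psi:\D\to\D$ and $\psi(0)=0$. Then $f(\psi(\ell))=1$, and $|\psi(\ell)|\le\ell$ by the Schwarz lemma. \qed

\section{Proofs of Lemmas \ref{lem:flux} and \ref{lem:lines}}\label{app:flux}
\paragraph{Lemma \ref{lem:flux}.}
The $\lambda_i(b)$ are the eigenvalues of a companion matrix that is polynomial in $b$, so $v$ is continuous. It is subharmonic by Vesentini's theorem that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{Ran}. It vanishes near $K$ because $\ell>\ell(\Delta)$. Since some $\lambda_i(1)$ equals $1$, we have $v(1)\ge-\log\ell$.

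By Jensen's formula,
\[
J(b):=\sum_i\log^+\frac{|\lambda_i(b)|}{\ell}
=\frac1{2\pi}\int_0^{2\pi}\log\bigl|\Delta(e^{it}/\ell,b)\bigr|\,dt .
\]
Thus $J$ is subharmonic, vanishes near $K$, and is at most $p\log|b|+O(1)$ at infinity, whatever the degree of $\Delta$ in $\zeta$. The maximum principle gives $v\le J\le pg$. So $u\ge0$, and $u$ extends superharmonically across $\infty$.

Where $u<pg/2$ we have $J<2v$. There, exactly one of the $\lambda_i$, counted with multiplicity, has maximal modulus. This root $\lambda$ is a single-valued, zero-free holomorphic function on that set, and $v=\log|\lambda/\ell|$. The flux of $v$ through a cycle is the winding number of $\lambda$. \qed

\paragraph{Lemma \ref{lem:lines}.}
Write $u=h+\int g_D(\cdot,y)\,d\mu(y)$ with $h\ge0$ harmonic. For $x,x_0\in Z$ and $y\in D$,
\[
h(x)\le Ch(x_0),\qquad g_D(x,y)\le C\,g_D(x_0,y)\Bigl(1+\log^+\frac1{|x-y|}\Bigr).
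\]
The first bound is Harnack's inequality. So is the second when $y$ lies outside a fixed, relatively compact, connected neighborhood of $Z$. Inside that neighborhood it holds because $g_D(x_0,y)$ is bounded below and $g_D$ has a logarithmic singularity.

Replacing $|x-y|$ by $|\operatorname{Re}x-\operatorname{Re}y|$ gives $u(x)\le\phi(\operatorname{Re}x)$ on $Z$. By Fubini's theorem, the integral of $\phi$ over the projection of $Z$ is at most $C'u(x_0)$. Apply Markov's inequality and minimize over $x_0$. The other axis is treated in the same way. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}
Suppose that the condition holds. Then $K$ consists of at most $p$ continua, none of them a point, so $g\to0$ at $K$. If $\tilde g$ is the harmonic conjugate of $g$, then $H=e^{p(g+i\tilde g)}$ is single-valued. Lemma \ref{lem:construct} gives $r_p\le e^{-g(1)}$. The opposite inequality always holds, by Lemma \ref{lem:flux}.

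Conversely, let $r_p=r_\infty$. Lemmas \ref{lem:poly} and \ref{lem:flux} provide pairs $u_k,v_k$ as in \eqref{eq:uv} with $u_k(1)\to0$. By Lemma \ref{lem:lines}, $u_k\to0$ in planar measure on compact subsets of $\Omega\cap\C$. Since $0\le v_k\le pg$, it follows that $v_k\to pg$ in $L^1_{\rm loc}(\C)$. The Riesz measures $\nu_k$ of $v_k$ therefore converge to $p\nu_K$ against compactly supported continuous functions.

Let $K'\ne\emptyset$ be open and closed in $K$. Choose a finite union $Q$ of closed axis-parallel squares that contains $K'$ in its interior and misses $K\setminus K'$. For small $s_0$, the translates $Q_s=Q+(1+i)s$, $|s|\le s_0$, have the same properties. Their boundaries and the point $1$ lie in a compact set $Z\subset\Omega\cap\C$, on which $g$ has a positive lower bound.

By Lemma \ref{lem:lines}, for large $k$ there is an $s_k$ such that $u_k<pg/2$ on $\partial Q_{s_k}$. By Lemma \ref{lem:flux}, $\nu_k(Q_{s_k})$ is an integer. It is not zero: otherwise $v_k$ would be harmonic inside $Q_{s_k}$, positive on the boundary, and zero on $K'$. Since $\nu_K(Z)=0$, these positive integers converge to $p\nu_K(K')$.

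Hence every nonempty open and closed subset of $K$ has measure a positive multiple of $1/p$. So $K$ cannot be split into $p+1$ such sets. It therefore has at most $p$ components, each of which is open and closed. \qed

\section{Proof of Theorem \ref{thm:widom}}\label{app:widom}
By translating $b$, Lemmas \ref{lem:poly}--\ref{lem:flux} apply to $r_p(z)$ with $z$ in place of the point $1$.

\paragraph{Upper bound.}
Let $w=h+\sum_ig(\cdot,x_i)$ compete in \eqref{eq:W} with $\va=p\vo(\infty)$. All fluxes of $pg-w$ are integers, so $pg-w=\log|H|$ for a single-valued $H$. This function satisfies the hypotheses of Lemma \ref{lem:construct}, whence $\Lambda_p(z)\le w(z)$. This is the right side of \eqref{eq:sharp}.

\paragraph{Estimates for $W$.}
Green functions, harmonic measures and fluxes are conformally invariant. We transplant them to a bounded domain $D$ bounded by disjoint circles $C_0,\dots,C_n$, and we denote the image of $\infty$ by $o$. In $D$, the function $\delta$ is comparable to the distance to the boundary, and $g(z,x)$ is comparable to $\log(1+\delta(z)\delta(x)/|z-x|^2)$ \cite[Chapter 6]{CZ}. Consequently,
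\begin{equation}\label{eq:theta}
\theta(z,x):=\frac{g(z,x)}{\delta(z)\delta(x)}\ge c\log\bigl(1+|z-x|^{-2}\bigr)\ge c_0>0.
\end{equation}
By reflection in the circles, $\theta$ extends continuously to $\overline D\times\overline D$ off the diagonal.

Let $\bm1_j$ be the value of $\vo$ on $C_j$, so that $\bm1_0=0$. For $\xi\in C_j$, the function $k_\xi=\lim_{x\to\xi}g(\cdot,x)/\delta(x)=\delta\,\theta(\cdot,\xi)$ is positive and harmonic, and
\begin{equation}\label{eq:kflux}
\fl(k_\xi)=\lim_{x\to\xi}\frac{\vo(x)-\bm1_j}{\delta(x)},
\end{equation}
uniformly in $\xi$. For any choice of points $\xi_j\in C_j$, $0\le j\le n$, the vectors $\fl(k_{\xi_j})$ positively span $\mathbb R^n$. Otherwise some $\bm a\ne0$ would have a nonnegative inner product with all of them. But the nonconstant function $\bm a\cdot\vo$ attains its maximum on a whole circle $C_j$, and there Hopf's lemma gives $\bm a\cdot\fl(k_{\xi_j})<0$.

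Define $W^0(z,\va)=\inf\{h(z):h\ge0\text{ harmonic},\ \fl(h)=\va\}$. In $\va$, this function is convex and positively homogeneous, $W$ is subadditive, and $W\le W^0$. Fix two disjoint choices of points $(\xi_j)$. Every $z$ is at a definite distance from all points of one of them, and for that choice $k_{\xi_j}(z)\le C\delta(z)$. Thus
\begin{equation}\label{eq:lip}
W^0(z,\va)\le C_*\,\delta(z)\,|\va|.
\end{equation}
For $0<t\le1$ and any nonnegative superharmonic $w$, the minimum principle gives
\begin{equation}\label{eq:min}
w(z)\ge\delta(z)\inf_{\{g\ge t\}}w.
\end{equation}
Together with Harnack's inequality, this shows that $|\fl(h)|\le Ch(z)/\delta(z)$ for harmonic $h\ge0$. Also $\|\vo(x)\|\le C\delta(x)\le C'g(z,x)/\delta(z)$ by \eqref{eq:theta}. Hence
\begin{equation}\label{eq:Worder}
c\,\delta(z)\|\va\|\le W(z,\va)\le C_*\,\delta(z)\|\va\|.
\end{equation}

Fix $\eta>0$. For small $t\in(0,1)$, the set $\{g<t\}$ consists of $n+1$ collars along the circles, with disjoint closures. We claim that, for $t$ small enough,
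\begin{equation}\label{eq:collar}
W^0\bigl(z,\vo(x)-\bm1_j\bigr)\le(1+\eta)\,g(z,x)
\quad\text{for all $z\in D$ and all $x$ in collar $j$.}
\end{equation}
By \eqref{eq:lip}, the left side is at most $C\delta(z)\delta(x)$. By \eqref{eq:theta}, this proves \eqref{eq:collar} when $|z-x|$ is below some fixed positive number. For the remaining pairs, let $\xi$ be the point of $C_j$ nearest to $x$, and use the competitor $\delta(x)k_\xi$. Correcting its flux by \eqref{eq:kflux} and \eqref{eq:lip} bounds the left side by
\[
\delta(z)\delta(x)\bigl(\theta(z,\xi)+o(1)\bigr)=(1+o(1))\,g(z,x),
\]
uniformly as $t\to0$. This proves the claim, and we fix such a $t$.

\paragraph{Lower bound.}
Let $Z=\{g\ge t/2\}$. Choose $s>0$ so small that every rectangle with sides at most $2s$ that meets $\{g\ge t\}$ lies in $Z$, and that $\vo$ varies on it by at most $\eta c_0t/(2C_*)$. For points $x,x'$ of such a rectangle, \eqref{eq:theta} and \eqref{eq:lip} give
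\begin{equation}\label{eq:osc}
W^0\bigl(z,\vo(x)-\vo(x')\bigr)\le\eta\,g(z,x).
\end{equation}

Let $u,v$ be as in Lemma \ref{lem:flux}, and assume for now that $u(z)\le\eta_0\,p\,\delta(z)$. By \eqref{eq:min}, $\inf_Zu\le\eta_0p$. If $\eta_0=\eta_0(K,\eta)>0$ is small enough, Lemma \ref{lem:lines} shows that both projections of $\{x\in Z:u\ge pt/4\}$ have outer length less than $s$. We can therefore draw a rectangular grid, with spacings at most $2s$, whose lines avoid this set and the point $o$.

Let $Y$ be the union of the closed grid rectangles $Q$ that meet $\{g\ge t\}$. On all their edges $u<pg/2$, so $v$ has integer flux through every cycle made of these edges. Let $U_j$ be the part of collar $j$ outside $Y$. It is bounded by $C_j$ and by a cycle $\Sigma_j$ of such edges.

Since $0\le u\le pg$, we have $u=\int g(\cdot,x)\,d\mu(x)$ for a positive measure $\mu$. Its support is compact in $D$ and avoids the edges. Taking the flux of $u=pg-v$ through $\partial Q$ shows that each $\mu(Q)$ is an integer. The flux of $g(\cdot,x)$ out of $U_j$ through $\Sigma_j$ is $\omega_j(x)-1$ if $x\in U_j$, and $\omega_j(x)$ otherwise. Taking the flux of $u$ through $\Sigma_1,\dots,\Sigma_n$ therefore gives
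\begin{equation}\label{eq:abel}
p\vo(\infty)\equiv\sum_{Q\subset Y}\int_Q\vo\,d\mu+\sum_{j=0}^n\int_{U_j}(\vo-\bm1_j)\,d\mu\pmod{\mathbb Z^n}.
\end{equation}

Let $x_Q$ minimize $g(z,\cdot)$ on $Q$. Because $\mu(Q)$ is an integer, we may list $x_Q$ exactly $\mu(Q)$ times in \eqref{eq:W}. Jensen's inequality for $W^0$, with \eqref{eq:osc} and \eqref{eq:collar}, yields
\begin{align*}
W\Bigl(z,\int_Q\vo\,d\mu\Bigr)&\le\mu(Q)g(z,x_Q)+\int_QW^0\bigl(z,\vo-\vo(x_Q)\bigr)d\mu
\le(1+\eta)\int_Qg(z,\cdot)\,d\mu,\\
W\Bigl(z,\int_{U_j}(\vo-\bm1_j)\,d\mu\Bigr)&\le(1+\eta)\int_{U_j}g(z,\cdot)\,d\mu .
\end{align*}
Summing and using \eqref{eq:abel}, we get $W(z,p\vo(\infty))\le(1+\eta)u(z)$.

Thus every $u$ either satisfies this inequality or has $u(z)>\eta_0p\delta(z)$. Since $u(z)\le pg(z)+\log\ell$, taking the infimum over $\Delta$ and $\ell$ gives
\[
\Lambda_p(z)\ge\min\Bigl\{\frac{W(z,p\vo(\infty))}{1+\eta},\ \eta_0\,p\,\delta(z)\Bigr\}.
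\]
With $\eta=1$, this and \eqref{eq:Worder} prove \eqref{eq:order}. For any $\eta$, the first term is the smaller one once $p\ge C_*\sqrt n/\eta_0$, independently of $z$. This proves \eqref{eq:sharp}. \qed

\section{Proofs of Lemma \ref{lem:tan} and Theorem \ref{thm:cluster}}\label{app:cluster}
For $0<\sigma<1$, let $h_\sigma$ be the harmonic measure in $\D$ of the arc $|\arg\zeta|<\pi\sigma$. Then
\begin{equation}\label{eq:arc}
\tan\frac{\pi h_\sigma(\zeta)}2=\frac{1+\zeta}{1-\zeta}\,\tan\frac{\pi\sigma}2,\qquad0\le\zeta<1.
\end{equation}

\paragraph{Lemma \ref{lem:tan}.}
We may assume $r_p<1$. Let $\Delta$ be admissible, with $\ell(\Delta)<\ell<1$. For $|\zeta|\le1$, the polynomial $\Delta(\zeta/\ell,\cdot)$ has $p$ roots $b_i(\zeta)\in\Omega$, counting roots at $\infty$. They vary continuously, and they are locally holomorphic off a finite set. Hence $\sum_i\omega(b_i)$ is harmonic and $w=\max_i\omega(b_i)$ is subharmonic in $\D$.

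All roots equal $\infty$ at $\zeta=0$. So on the unit circle $0\le w\le1$, and $w$ has mean at most $\sigma=p\,\omega(\infty)$. The Poisson kernel at $\ell$ decreases with $|\arg\zeta|$, and therefore $w(\ell)\le h_\sigma(\ell)$. One of the roots at $\zeta=\ell$ is $1$, so $\omega(1)\le h_\sigma(\ell)$. Use \eqref{eq:arc} and let $\ell\to r_p^{\,p}$. \qed

\paragraph{Theorem \ref{thm:cluster}: preliminary asymptotics.}
Put $x=(1-b)/\eps$, and let $\omega$ be the harmonic measure of the cluster $1-\eps K_1$. Fix $a\in K_1$ and set $a_\eps=1-\eps a$. The function
\[
G(b)=g_0(b,a_\eps)+\log|b-a_\eps|-g_1(x)+M-\log\operatorname{cap}K_1
\]
is harmonic on $\Omega$. Away from $1$ it equals $g_0(b,a_\eps)+O(\eps)$, so it is $O(\eps)$ on $K_0$ and $\gamma_0+O(\eps)$ at $\infty$. For bounded $x$ it equals $M+c_1-g_1(x)+O(\eps)$, where $c_1$ is a constant. The maximum principle gives $G=(M+c_1)\omega+O(\eps)$, and likewise $g=g_0-\gamma_0\omega+O(\eps)$. It follows that
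\begin{equation}\label{eq:asym}
M\omega(\infty)\to\gamma_0,\qquad M\bigl(1-\omega(1)\bigr)\to\gamma_1,\qquad
M\,g(1-\eps x)\to\gamma_0\,g_1(x),
\end{equation}
the last limit being locally uniform in $x$. At $x=0$ this is the assertion about $r_\infty$.

Below, $\Phi_0,\Phi_1$ are the exterior Riemann maps of $K_0,K_1$, so that $|\Phi_j|=e^{g_j}$, normalized by $\Phi_1(0)>0$. For $\tau>0$ and a fixed integer $k$, put $R_k=(\Phi_0/\Phi_0(1))^{p-k}$. Then
\begin{equation}\label{eq:R}
|R_k|=\eps^{\tau+o(1)},\ \ \Phi_1(x)=O(1/\eps)\ \text{ at }K_0;\qquad
R_k=1+O(p\eps),\ \ |\Phi_1(x)|=1\ \text{ at the cluster}.
\end{equation}

\paragraph{Part (a).}
Lemma \ref{lem:tan} and \eqref{eq:asym} give
\[
-p\log r_p\le(1+o(1))\,\frac{\pi\gamma_1}M\tan\frac{\pi p\,\omega(\infty)}2,
\]
which is the required upper bound for $E_p$. It remains to match it.

Let $\tau=0$. The domain $\Omega$ is conformally an annulus whose modulus tends to infinity. The function $\pi(\omega+i\tilde\omega)$ maps its universal cover onto the strip $0<\operatorname{Re}<\pi$, and its period tends to zero. Theorem \ref{thm:fixed}, transferred to the upper half-plane, gives
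\[
1-r_1^2=\frac{2\sin(\pi\omega(\infty))\sin(\pi\omega(1))}{\cosh y-\cos\bigl(\pi\omega(\infty)+\pi\omega(1)\bigr)},
\]
where $|y|$ is at most half the length of that period. By \eqref{eq:asym}, $-\log r_1\sim\pi^2\gamma_0\gamma_1/(2M^2)$. This suffices because $r_p\le r_1$.

Let $0<\tau<1$. Fix $0<\sigma<\tau$ and $e^{-\gamma_1}<t<1$. Let $S$ be holomorphic in $\D$, with $S(0)=1$ and $|S|=\eps^{h_\sigma-\sigma}$. Then $\eps^{1-\sigma}<|S|<\eps^{-\sigma}$. Put
\[
F(\zeta,b)=1-R_1(b)+R_1(b)\bigl(S(\zeta)-t\,\zeta\,\eps^{1-\sigma}\Phi_1(x)\bigr).
\]
This function has a pole of order at most $p$ at $b=\infty$, and $F(0,b)\equiv1$. By \eqref{eq:R}, at $K_0$ we have $|F-1|\le\eps^{\tau-\sigma+o(1)}$. At the cluster, the bracket has modulus at least $(1-t)\eps^{1-\sigma}$, which dominates $1-R_1=O(p\eps)$. Both estimates are uniform in $\zeta$, so Lemma \ref{lem:construct} applies for small $\eps$.

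On $0<\zeta<1$, the function $F(\zeta,1)=S(\zeta)-t\zeta\eps^{1-\sigma}e^{\gamma_1}$ is real and changes sign. At a zero $\zeta_0$ we have $M(1-h_\sigma(\zeta_0))=\gamma_1+\log(t\zeta_0)$. By \eqref{eq:arc}, $\zeta_0\to1$ and
\[
1-\zeta_0\sim\frac{\pi(\gamma_1+\log t)}M\tan\frac{\pi\sigma}2 .
\]
Since $r_p^{\,p}\le\zeta_0$, letting $t\to1$ and $\sigma\to\tau$ after $\eps\to0$ proves (a).

\paragraph{Part (b).}
Let $k=\lfloor\tau\rfloor$, so that $\tau/2<k<\tau$. By \eqref{eq:asym}, we must show that $-p\log r_p\to k\gamma_1$. By \eqref{eq:R}, the function $H=R_k\Phi_1(x)^k/(1+Cp\eps)$ satisfies Lemma \ref{lem:construct} for a suitable $C$ and small $\eps$. Hence $\liminf(-p\log r_p)\ge k\gamma_1$.

For the converse, choose $v$ as in Lemma \ref{lem:flux} with $v(1)\ge-p\log r_p-o(1)$, and put $v_\eps(x)=v(1-\eps x)$. By \eqref{eq:asym}, $0\le v_\eps\le\tau g_1+o(1)$ locally uniformly. From any sequence $\eps\to0$ we can thus extract a subsequence along which $v_\eps$ converges in $L^1_{\rm loc}$ to a subharmonic $V$. It satisfies $0\le V\le\tau g_1$ and $\limsup v_\eps(0)\le V(0)$.

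Let $\nu$ be the Riesz measure of $V$, and let $q\le\tau$ be its total mass. Both the mean and the maximum of $V$ on $|x|=L$ are $(q+o(1))\log L$ as $L\to\infty$. The maximum principle then gives $V\le qg_1$. So it is enough to prove $q\le k$.

Suppose that $q>k$, and put $c=(q-\tau/2)/2>0$. Choose $\eta>0$ small, then $L$ large, and then $\eps$ small. By Hartogs' lemma,
\[
w(x)=(q+\eta)\log L-v_\eps(Lx)
\]
is a positive superharmonic function on $|x|<3$. By $L^1$ convergence, its infimum on $Z=\{1\le|x|\le2\}$ is at most $2\eta\log L$. By Lemma \ref{lem:lines}, the projections of $\{x\in Z:w\ge c\log L\}$ have outer length at most $2C\eta/c$. Hence this set misses the boundary of some axis-parallel square centered at $0$, with half-side between $1$ and $\sqrt2$. On that boundary,
\[
v_\eps(Lx)>(\tau/2+c)\log L>\tfrac12\,p\,g(1-\eps Lx).
\]
By Lemma \ref{lem:flux}, the Riesz mass of $v_\eps$ in the square dilated by $L$ is an integer. This mass lies between $\nu(\{|x|<L\})-o(1)$ and $q+o(1)$, and therefore strictly between $k$ and $k+1$. This contradiction proves (b). \qed

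\end{document}
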